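# Delayed Dual Averaging without Virtual Iterates: Induction, Adaptivity, and Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main regret bound of Hsieh, Iutzeler, Malick and Mertikopoulos for dual averaging with delayed, asynchronous feedback. The proof is a single induction, in which the comparator is moved part of the way toward the last point played. It uses only the definitions of strong convexity and of the dual norm. In particular, it needs no auxiliary run of the algorithm, no regret bound for undelayed learning, and no stability property of the mirror map. We then simplify the analysis of their decentralized adaptive learning rate, and at least halve both additive terms of its guarantee. Finally, we derive their bound for the optimistic variant from the non-optimistic one.

## 1. Introduction

When several agents learn together over a network, each of them acts on an incomplete record of the past. Gradients arrive late, and they reach different agents in different orders. Hsieh et al. (2022) showed that dual averaging (Nesterov, 2009) copes well with this situation. Their main theorem bounds its regret for any pattern of delays, provided that the learning rate is non-increasing along some ordering of the rounds that respects the flow of information. From this bound they obtain an adaptive method that needs no global clock.

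Their proof introduces a fictitious learner who suffers no delay. It bounds the regret of this learner, proves that the mirror map is non-expansive, and uses the latter fact to compare the real and the fictitious learner. Our purpose is to show that all of these steps can be avoided.

**Contributions and relation to earlier work.** Our first contribution concerns **delays**. In Section 3, we prove the main theorem of Hsieh et al. with the same hypotheses and constants. The argument descends from the "be-the-leader" induction (Kalai and Vempala, 2005). The new step is to apply the induction hypothesis at an explicit weighted average of the comparator and the point played.

The second concerns **adaptivity**. In Section 4, we prove a slightly stronger form of their guarantee for AdaDelay–Dist. The original analysis controls how far a reordering can displace each round, and then compares the learning rates with a time-shifted copy. We only need to look at the latest round in each prefix of the ordering.

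The third concerns **optimism**. In Section 5, we obtain their optimistic bound, which originally had a separate proof, as a corollary of the main theorem.

The model, the algorithms and the notion of faithfulness are due to Hsieh et al. No result from the literature is used in our proofs. Section 6 compares them with the other proofs known to us, notably that of Flaspohler et al. (2021).

## 2. The Asynchronous Framework

In this section, we recall the model and fix notation.

### 2.1 Problem Setup

Let $\mathcal X\subseteq\mathbb R^d$ be nonempty, closed and convex, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. We write $[n]=\{1,\dots,n\}$, which is empty for $n\le0$, and $z_+=\max(z,0)$.

In round $t\in[T]$, an agent $i(t)$ plays $x_t\in\mathcal X$ against a convex loss $f_t$. This generates a subgradient $g_t\in\partial f_t(x_t)$. By convexity, the regret against $u\in\mathcal X$ satisfies

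$$
\operatorname{Reg}_T(u):=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(u)\bigr)\le\sum_{t=1}^T\langle g_t,x_t-u\rangle. \tag{1}
$$

### 2.2 Available and Missing Feedback

Let $S_t\subseteq[t-1]$ index the gradients that agent $i(t)$ has received when it plays $x_t$, and let $U_t=[t-1]\setminus S_t$ index the missing ones. The sets $S_t$ are arbitrary and need not increase with $t$.

We say that the *delays are bounded by $\tau$* if $[t-\tau-1]\subseteq S_t$ for all $t$. This is assumed only in Sections 4 and 5.

## 3. Delayed Dual Averaging and a Moving Comparator

In this section, we recall the algorithm and the admissible orderings of time, and then prove the main theorem.

### 3.1 The Algorithm

Let $h:\mathcal X\to[0,\infty)$ be continuous and $1$-strongly convex. That is, for all $x,u\in\mathcal X$ and $\theta\in[0,1]$,

$$
h\bigl((1-\theta)x+\theta u\bigr)\le(1-\theta)h(x)+\theta h(u)-\tfrac12\theta(1-\theta)\|u-x\|^2 .
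$$

Given learning rates $\eta_t>0$, *delayed dual averaging* plays

$$
x_t=\operatorname*{arg\,min}_{x\in\mathcal X}F_t(x),\qquad F_t(x)=\sum_{s\in S_t}\langle g_s,x\rangle+\frac{h(x)}{\eta_t}. \tag{DDA}
$$

We use just one property of this rule: for every $u\in\mathcal X$ and every $v$ on the segment from $x_t$ to $u$,

$$
F_t(u)-F_t(v)\ge\frac{\|u-x_t\|^2-\|v-x_t\|^2}{2\eta_t}. \tag{2}
$$

To check this, put $q=\|u-x_t\|^2/(2\eta_t)$. For all $\theta\in[0,1]$, the point $v=(1-\theta)x_t+\theta u$ satisfies

$$
F_t(x_t)\le F_t(v)\le(1-\theta)F_t(x_t)+\theta F_t(u)-\theta(1-\theta)q .
$$

Comparing the two ends, dividing by $\theta$ and letting $\theta\downarrow0$ gives $F_t(x_t)\le F_t(u)-q$. Substituting this into the right-hand side gives $F_t(v)\le F_t(u)-(1-\theta^2)q$, which is (2).

### 3.2 Faithful Orderings

For a list $\sigma=(\sigma(1),\dots,\sigma(n))$ of distinct rounds, write $[k]^\sigma=\{\sigma(1),\dots,\sigma(k)\}$.

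**Definition.** The list $\sigma$ is *faithful* if $S_{\sigma(k)}\subseteq[k-1]^\sigma$ for all $k\le n$. If moreover $n=T$, it is a *faithful permutation*.

In words, each round comes after all the rounds whose feedback it used. For a faithful list, we set

$$
U_k^\sigma=[k-1]^\sigma\setminus S_{\sigma(k)},\qquad
\lambda_k^\sigma=\|g_{\sigma(k)}\|_*^2+2\|g_{\sigma(k)}\|_*\sum_{s\in U_k^\sigma}\|g_s\|_* .
$$

The identity permutation is faithful, and for it we omit the superscript.

### 3.3 The Regret Bound

We can now state and prove the main theorem.

**Theorem 1** (Hsieh et al., 2022, Section 3.3). *Let $\sigma$ be a faithful permutation with $\eta_{\sigma(1)}\ge\dots\ge\eta_{\sigma(T)}$. For any vectors $g_1,\dots,g_T$ and any $u\in\mathcal X$, the points of* (DDA) *satisfy*

$$
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac{h(u)}{\eta_{\sigma(T)}}+\frac12\sum_{t=1}^T\eta_{\sigma(t)}\Bigl(\|g_{\sigma(t)}\|_*^2+2\|g_{\sigma(t)}\|_*\sum_{s\in U_t^\sigma}\|g_s\|_*\Bigr).
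$$

*By* (1), *the same bound holds for $\operatorname{Reg}_T(u)$ when $g_t\in\partial f_t(x_t)$.*

**Proof.** Renumbering the rounds along $\sigma$ preserves (DDA) and, by faithfulness, the inclusions $S_t\subseteq[t-1]$. We may therefore assume that $\sigma$ is the identity. With the convention $1/\eta_0=0$, define

$$
W_t(u)=\sum_{s=1}^t\langle g_s,x_s-u\rangle-\frac{h(u)}{\eta_t},
$$

so that $W_0=0$. We must show that $W_T\le\frac12\sum_t\eta_t\lambda_t$ on $\mathcal X$. By induction, it suffices to find, for each $t$ and each $u\in\mathcal X$, a point $v\in\mathcal X$ with $W_t(u)\le W_{t-1}(v)+\eta_t\lambda_t/2$.

Let $a=\|g_t\|_*$ and $b=\sum_{s\in U_t}\|g_s\|_*$, so that $\lambda_t=a^2+2ab$. For every $v\in\mathcal X$ we have $h(v)/\eta_{t-1}\le h(v)/\eta_t$, and hence

$$
\begin{aligned}
W_t(u)-W_{t-1}(v)
&\le\frac{h(v)-h(u)}{\eta_t}+\sum_{s<t}\langle g_s,v-u\rangle+\langle g_t,x_t-u\rangle\\
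&\le F_t(v)-F_t(u)+b\|u-v\|+a\|u-x_t\|.
\end{aligned}\tag{3}
$$

If $a=b=0$, take $v=x_t$. Otherwise, take

$$
v=\frac{a\,x_t+b\,u}{a+b},\qquad r=\frac{\|u-x_t\|}{a+b}. \tag{4}
$$

Then $\|u-v\|=ar$, $\|v-x_t\|=br$ and $\|u-x_t\|=(a+b)r$. By (2), the right-hand side of (3) is at most

$$
-\frac{(a+b)^2-b^2}{2\eta_t}\,r^2+abr+a(a+b)r
=\lambda_t\Bigl(r-\frac{r^2}{2\eta_t}\Bigr)\le\frac{\eta_t\lambda_t}{2}.\qquad\blacksquare
$$

**Remark.** Without delays, $b=0$ and the comparator moves all the way to $x_t$. In the presence of delays, the choice $v=x_t$ would give $(a+b)^2$ in place of $a^2+2ab$. The surplus $b^2$ is quadratic in the number of missing gradients. Stopping at the point (4) removes exactly this term.

### 3.4 The Lag of a Set of Rounds

To tune the learning rate, it helps to view the terms $\lambda_k^\sigma$ as increments of one set function. Write $s\parallel l$ if $s\notin S_l$ and $l\notin S_s$; in particular, $s\parallel s$. Define the *lag* of $A\subseteq[T]$ by

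$$
\Lambda(A)=\sum_{(s,l)\in A\times A,\ s\parallel l}\|g_s\|_*\|g_l\|_* .
$$

This function is non-decreasing under inclusion.

If $\sigma$ is a faithful list and $j<k$, then $\sigma(k)\notin S_{\sigma(j)}$. Thus $\sigma(j)\parallel\sigma(k)$ exactly when $\sigma(j)\in U_k^\sigma$, and so

$$
\lambda_k^\sigma=\Lambda([k]^\sigma)-\Lambda([k-1]^\sigma). \tag{5}
$$

In particular, the *cumulative lag* $\Lambda_T:=\sum_{t=1}^T\lambda_t$ equals $\Lambda([T])$.

Identity (5) is the description of the lag by non-adjacent pairs found by Hsieh et al. Stating it for lists lets us apply it to an agent's local history as well.

## 4. Adapting the Learning Rate without a Global Clock

In this section, we analyze the learning rate that each agent computes from its own history. For a gradient $g_s$ received by agent $i$, let $B_{i,s}$ index the gradients that $i$ received before it. As in Hsieh et al., we require that no gradient overtake the feedback from which it was computed.

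**Assumption 1.** *Whenever agent $i$ receives $g_s$, we have $S_s\subseteq B_{i,s}$.*

Given $R,\beta>0$, the AdaDelay–Dist learning rate is

$$
\eta_t=\frac{R}{\sqrt{\beta+\Gamma_t}},\qquad
\Gamma_t=\sum_{s\in S_t}\Bigl(\|g_s\|_*^2+2\|g_s\|_*\sum_{l\in B_{i(t),s}\setminus S_s}\|g_l\|_*\Bigr). \tag{6}
$$

**Theorem 2.** *Suppose that Assumption 1 holds, that the delays are bounded by $\tau$, and that $\|g_t\|_*\le G$ for all $t$. If* (DDA) *is run with* (6), *then for every $u\in\mathcal X$ with $h(u)\le R^2$,*

$$
\operatorname{Reg}_T(u)\le2R\sqrt{\Lambda_T}+R\sqrt\beta+\frac{RG^2(\tau+1)(2\tau+1)}{2\sqrt\beta}.
$$

This implies the bound of Hsieh et al. (2022, Section 4.2), whose last two terms are $2R\sqrt\beta$ and $RG^2(2\tau+1)^2/\sqrt\beta$.

**Proof.** Let $C=(\tau+1)(2\tau+1)G^2$.

**Ordering the rounds.** List $S_t$ in order of arrival at agent $i(t)$. By Assumption 1 this list is faithful. Hence $S_s\subseteq S_t$ for all $s\in S_t$, and summing (5) along the list gives $\Gamma_t=\Lambda(S_t)$. It follows that $s\in S_t$ implies both $\Gamma_s\le\Gamma_t$ and $s<t$.

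Now sort $[T]$ by increasing $\Gamma_t$, breaking ties by increasing $t$. The resulting permutation $\sigma$ is faithful, and the learning rate is non-increasing along it.

**The latest round of a prefix.** Fix $k\in[T]$, and set $L_k=\Lambda([k]^\sigma)$ and $m=\max\,[k]^\sigma$. Every $\lambda_s$ is at most $(2\tau+1)G^2$, because $|U_s|\le\tau$. Therefore

$$
L_k\le\Lambda([m])\le\Lambda([m-\tau-1])+C\le\Gamma_m+C\le\Gamma_{\sigma(k)}+C. \tag{7}
$$

These four inequalities use, in turn, the inclusion $[k]^\sigma\subseteq[m]$, identity (5) in the natural order, the inclusion $[m-\tau-1]\subseteq S_m$, and the sorting.

**Summation.** Put $L_0=0$. By (7), we have $\Gamma_{\sigma(k)}\ge(z-C)_+$ for all $z\in[L_{k-1},L_k]$. By (5), this interval has length $\lambda_k^\sigma$. Since $L_T=\Lambda_T$, we obtain

$$
\sum_{k=1}^T\eta_{\sigma(k)}\lambda_k^\sigma\le\int_0^{\Lambda_T}\frac{R\,dz}{\sqrt{\beta+(z-C)_+}}\le\frac{RC}{\sqrt\beta}+2R\sqrt{\Lambda_T}.
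$$

Finally, $\Gamma_{\sigma(T)}=\Lambda(S_{\sigma(T)})\le\Lambda_T$, so $h(u)/\eta_{\sigma(T)}\le R\sqrt\beta+R\sqrt{\Lambda_T}$. Inserting these two estimates into Theorem 1 completes the proof. $\blacksquare$

## 5. The Optimistic Variant

In this section, $\mathcal X=\mathbb R^d$ and the norm is Euclidean. The active agent holds a guess $\tilde g_t$ of the coming gradient and computes

$$
x_t=x_1-\eta_t\sum_{s\in S_t}g_s,\qquad x_{t+1/2}=x_t-\gamma_t\tilde g_t. \tag{DOptDA}
$$

It plays $x_{t+1/2}$, and the feedback is now $g_t\in\partial f_t(x_{t+1/2})$. Since Theorem 1 holds for arbitrary vectors, it still applies to the points $x_t$.

**Theorem 3** (Hsieh et al., 2022, Section 5.1). *Suppose that the delays are bounded by $\tau$, that $(\eta_t)$ is non-increasing, and that $\gamma_t\ge(2\tau+1)\eta_t$ for all $t$. Then, for every $u$,*

$$
\sum_{t=1}^T\bigl(f_t(x_{t+1/2})-f_t(u)\bigr)\le\frac{\|u-x_1\|^2}{2\eta_T}+\sum_{t=1}^T\frac{\gamma_t}2\bigl(\|g_t-\tilde g_t\|^2-\|\tilde g_t\|^2\bigr).
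$$

**Proof.** If $s\in U_t$, then $\eta_t\le\eta_s$, so $2\eta_t\|g_t\|\|g_s\|\le\eta_t\|g_t\|^2+\eta_s\|g_s\|^2$. Each round occurs in at most $2\tau$ such pairs $(s,t)$, whence

$$
\sum_t\eta_t\lambda_t\le(2\tau+1)\sum_t\eta_t\|g_t\|^2\le\sum_t\gamma_t\|g_t\|^2 .
$$

By convexity and Theorem 1 with $h=\frac12\|\cdot-x_1\|^2$, the regret is at most

$$
\sum_t\bigl(\langle g_t,x_t-u\rangle-\gamma_t\langle g_t,\tilde g_t\rangle\bigr)
\le\frac{\|u-x_1\|^2}{2\eta_T}+\sum_t\frac{\gamma_t}2\bigl(\|g_t\|^2-2\langle g_t,\tilde g_t\rangle\bigr).
$$

Completing the square gives the claim. $\blacksquare$

## 6. Discussion

In this section, we place the proofs above among existing ones and credit the ideas they borrow.

### 6.1 Related Work

**Comparison with an undelayed learner.** Splitting the regret into an undelayed part and a drift part is the standard way to handle delays (McMahan and Streeter, 2014; Joulani et al., 2016, 2019). It parallels the perturbed-iterate method of Mania et al. (2017). Hsieh et al. follow this route, as do the recent analyses of Qiu et al. (2026) and Ryabchenko et al. (2026a,b). Its advantage is modularity, since the base algorithm can be changed. For Theorem 1, it requires a second sequence of minimizers, a regret bound for that sequence, and a stability estimate.

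**Delay as optimism.** Flaspohler et al. (2021) treat the missing gradients as an error in an optimistic hint; see also Orabona (2019, Section 7.13). The classical optimistic bound charges the squared error, which gives $(a+b)^2$ in our notation and does not yield Theorem 1. Their sharper Huber-type bound does yield it. They prove that bound by comparing the algorithm with an auxiliary run whose hints are moved toward the true gradients, again through a stability lemma. This interpolation of hints is the closest precedent we know for the interpolation of comparators in (4). Appendix A shows that our induction also proves their bound.

**Induction on the horizon.** Applying the induction hypothesis at a well-chosen comparator is the idea behind the be-the-leader lemma (Kalai and Vempala, 2005) and its optimistic version (Rakhlin and Sridharan, 2013). In those arguments the new comparator is a leader, that is, the minimizer of a cumulative objective. We have not seen the choice (4) in earlier work.

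**Adaptivity and hints.** Sorting the rounds by learning rate is due to Hsieh et al., and orderings that preserve dependencies appear earlier in Zimmert and Seldin (2020). Inequality (7) is a weighted analogue of a counting argument that Hsieh et al. use for their non-adaptive learning rate. The integral comparison is a standard form of the inverse-root-sum estimate (Auer et al., 2002). The last step of Theorem 3, which adds a hint to a base learner and completes the square, follows Cutkosky (2019).

### 6.2 What the Proofs No Longer Need

| Result | Original proof | Present proof |
|---|---|---|
| Theorem 1 | Virtual iterates, an estimate-sequence bound for their regret, non-expansiveness of the mirror map, and a drift bound | One induction, using strong convexity on one segment per round |
| Theorem 2 | Two characterizations of sets of pairs, displacement bounds for permutations, and a shift by $2\tau+1$ with a telescoping correction | Identity (5), the chain (7), and one integral |
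| Theorem 3 | A second virtual-iterate analysis | Theorem 1 and completing the square |

One can also shorten the original proof of Theorem 1 by quoting the smoothness of the conjugate $h^*$. That fact, however, is the non-expansiveness of the mirror map in another form. The proof in Section 3 never estimates the distance between two minimizers, and the only minimizers it mentions are the points actually played.

## 7. Concluding Remarks

The regret of delayed dual averaging can be bounded directly. At each step of the induction, the comparator divides the segment to the played point in the ratio of the current gradient norm to the sum of the missing ones. The linear cost and the quadratic gain then share the factor $a^2+2ab$, which is the term appearing in the theorem. The adaptive and optimistic guarantees follow with no further convex analysis. It would be interesting to know whether the same step works with local norms, as needed for bandit feedback.

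## Appendix A. Arbitrary Hints

This appendix is not needed for Theorems 1–3. It shows that the same induction gives the refined bound of Flaspohler et al. (2021, Theorem 10).

**Proposition 4.** *Let $g_t$ and $y_t$ be arbitrary vectors, let $(\eta_t)$ be positive and non-increasing, and let $x_t$ minimize $F_t=\langle y_t,\cdot\rangle+h/\eta_t$ over $\mathcal X$. Put $c_t=\|\sum_{s\le t}g_s-y_t\|_*$. Then, for all $u\in\mathcal X$,*

$$
\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\frac{h(u)}{\eta_T}+\sum_{t=1}^T\frac{\eta_t}2\Bigl(c_t^2-\bigl(c_t-\|g_t\|_*\bigr)_+^2\Bigr).
$$

*If $\mathcal X$ has finite diameter $D$, any summand on the right may be replaced by $D\min(c_t,\|g_t\|_*)$.*

**Proof.** Inequality (2) holds for the present $F_t$ with the same proof. Regrouping the first line of (3) gives

$$
W_t(u)-W_{t-1}(v)\le F_t(v)-F_t(u)+c_t\|u-v\|+\|g_t\|_*\|v-x_t\| .
$$

If $c_t=0$, take $v=x_t$. Otherwise, use (4) with $a=\min(c_t,\|g_t\|_*)$ and $b=c_t-a$. Since $b\|g_t\|_*=ab$, the right-hand side is at most

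$$
(a^2+2ab)\Bigl(r-\frac{r^2}{2\eta_t}\Bigr)\le\frac{\eta_t}2\,(c_t^2-b^2).
$$

The choices $v=x_t$ and $v=u$ bound it instead by $Dc_t$ and $D\|g_t\|_*$, respectively. Induction on $t$ completes the proof. $\blacksquare$
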